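# Optimal Coresets for Clustering in Graphs of Bounded Treewidth or with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal size of clustering coresets in shortest-path metrics, as a joint function of the number of centers $k$, the accuracy $\epsilon$ and the treewidth $t$. For $k$-Median, the best known bounds were $\Omega(kt/\epsilon)$ and $\tilde O(kt/\epsilon^2)$. We prove that the optimal size for both $k$-Median and $k$-Means is $\Theta(kt/\epsilon^2)$, with no logarithmic factors, whenever $t\ge\epsilon^{-\alpha}$ for a fixed $\alpha>0$. The upper bound holds for all parameters and for every $K_t$-minor-free graph, and for $k$-Median it is attained in near-linear time. Matching bounds hold for every power of the distance.

For $k$-Median we also locate a phase transition. The exponent of $1/\epsilon$ tends to $1$ exactly when $t=o(\log(1/\epsilon))$, and it tends to $2$ exactly when $t=\omega(\log(1/\epsilon))$. Below the transition, the optimal size is $\frac k\epsilon\min\{t,\,2\log(1/\epsilon)/t\}^{\Theta(t)}$, up to a fixed power of $\log(k/\epsilon)$.

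## 1 Introduction

Baker, Braverman, Huang, Jiang, Krauthgamer and Wu [BBH+20] showed that graphs of bounded treewidth admit clustering coresets whose size is independent of the data. We ask how small these coresets can be.

**Coresets for $k$-Clustering.** Let $(V,d)$ be a finite metric space, let $X\subseteq V$ be a data set, and fix $z\ge1$. A *center set* is a nonempty $C\subseteq V$ with $|C|\le k$. Its $(k,z)$-Clustering cost is
$$\mathrm{cost}(X,C):=\sum_{x\in X}d(x,C)^z .$$
The cases $z=1$ and $z=2$ are $k$-Median and $k$-Means. The cost of a weighted set is the corresponding weighted sum. An *$\epsilon$-coreset* is a nonnegatively weighted set $D\subseteq V$ such that $\mathrm{cost}(D,C)\in(1\pm\epsilon)\,\mathrm{cost}(X,C)$ for all center sets $C$.

**Clustering in Graph Metrics.** For $k$-Median in graphs of treewidth $t$, Baker et al. proved an upper bound of $\tilde O(k^3t/\epsilon^2)$ and a lower bound of $\Omega(kt/\epsilon)$. They also asked about excluded minors. The upper bound was improved to $\tilde O(kt\,\epsilon^{-\max\{2,z\}})$ in [CSS21].

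For $K_h$-minor-free graphs, a sequence of papers [BJKW21, CSS21, BCJ+22, CDR+25] led to the bound $\tilde O(kh\epsilon^{-2}\min\{k,\epsilon^{1-z}\})$. For $k$-Means with large $k$, this is cubic in $1/\epsilon$.

To our knowledge, the lower bound in terms of treewidth has not been improved. General metrics require size $\Omega(k\epsilon^{-2}\log|V|)$ [CLSS22], but the hard instances there are dense bipartite graphs of large treewidth. It was therefore open whether the right answer is $kt/\epsilon$ or $kt/\epsilon^2$.

### 1.1 Our Results

Throughout, logarithms are binary, hidden constants may depend on $z$, and $\epsilon$ is smaller than a constant depending on $z$. Put
$$L:=\log(1/\epsilon),\qquad \mu:=\min\{k^{1/z},1/\epsilon\}^{\max\{z-2,0\}} .$$
In particular, $\mu=1$ for $k$-Median and $k$-Means.

**Theorem 1.1 (Coresets for Excluded Minors; see Theorem 3.1).** *In a $K_h$-minor-free graph, every data set has an $\epsilon$-coreset of size $O(kh\mu/\epsilon^2)$. For $k$-Median it can be computed in time $\tilde O(|E|)$ with probability $0.9$.*

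A graph of treewidth $t$ has no $K_{t+2}$ minor, so the bound for such graphs is $O(kt\mu/\epsilon^2)$.

**Theorem 1.2 (Size Lower Bound; see Section 5.2).** *For all $k\ge1$ and $t\ge3$, there is a data set in a graph of treewidth at most $t$ whose $\epsilon$-coresets all have size*
$$\Omega\Big(\frac{kt\mu}{\epsilon^2}\cdot\epsilon^{\,50/\log(2+t/L)}\Big).$$
*The last factor can be omitted if $z\ge2$ and $k\ge\epsilon^{-z}$.*

The lower bound holds even if the coreset may use arbitrary vertices, negative weights and an additive constant. When $t\ge\epsilon^{-\alpha}$, the last factor is $\Omega_\alpha(1)$, and the two theorems match.

**Corollary 1.3 (Optimal Size).** *Fix $\alpha>0$ and let $t\ge5$. Suppose that $t\ge\epsilon^{-\alpha}$, or that $z\ge2$ and $k\ge\epsilon^{-z}$. Then the optimal coreset size is $\Theta_\alpha(kt\mu/\epsilon^2)$, both for graphs of treewidth at most $t$ and for $K_t$-minor-free graphs.*

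For $k$-Median, some condition on $t$ is necessary. Let $Q(k,t,\epsilon)$ be the smallest size that suffices for $k$-Median in all graphs of treewidth at most $t$.

**Theorem 1.4 (Small Treewidth; see Sections 4 and 5.3).**

1. *If $3\le t\le L$ and $\beta:=\min\{t,2L/t\}$, then*
$$\Omega\Big(\frac k\epsilon\Big)\,\beta^{\Omega(t)}\ \le\ Q(k,t,\epsilon)\ \le\ \frac k\epsilon\,\beta^{O(t)}\log^{O(1)}\frac k\epsilon .$$
2. *If $t=\tau L$ with $\tau\ge1$, then*
$$Q(k,t,\epsilon)\le kt\,\epsilon^{-2+\Omega(1/(\tau\log^2(2\tau)))}\log^{O(1)}\frac k\epsilon .$$

*All hidden constants are absolute.*

Together, these theorems identify the transition. Write $Q=kt\,\epsilon^{-\gamma}$, and let $\epsilon\to0$ with $k\le\mathrm{poly}(1/\epsilon)$. Then
$$\gamma\to1\iff t/L\to0,\qquad\qquad \gamma\to2\iff t/L\to\infty .$$

We do not determine the exact exponent when $t/L$ is constant. Also, the upper bounds in Theorem 1.4 are existential, and we prove them for treewidth only.

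### 1.2 Technical Contributions

Earlier dimension-based constructions bound the complexity of one center and then take a $k$-fold union. In general, this step must lose a factor of $\log k$ [EA07]. We treat all $k$ centers together. If center sets shatter a family of balls, then contracting the Voronoi cells of these balls gives a minor with independence number at most $k$. Such a minor has $O(kh)$ vertices.

We then show that, in any metric, pseudo-dimension $P$ yields coresets of size $O((P+k)\mu/\epsilon^2)$. It is standard to subtract from the cost of each point the cost of its cluster center. We subtract a coarsely rounded version instead. For a fixed rounding, the pseudo-dimension does not increase, and the number of roundings is small compared with the error we may incur.

The remaining results start from the observation of [BBH+20] that distances across a separator are min-linear functions. The superlevel sets of such functions are orthants. Upper bounds on the discrepancy of orthants give Theorem 1.4. Conversely, one graph construction turns any point set that is hard to approximate for orthants into a hard clustering instance.

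### 1.3 Related Work

Our sampling procedure is a stratified form of sensitivity sampling [LS10, FL11], with probabilities close to those of [BCPS24]. Subtracting center costs and correcting cluster weights go back to [FL11]. Chaining was applied to clustering coresets in [CLSS22, CDR+25]. Sharp bounds were recently obtained for finite metrics [PSSW26] and for Euclidean and doubling metrics [HHLX26].

Dimension bounds for a single center in minor-free graphs appear in [CEV07, BT15, KZ25]. Contracting the Voronoi cells of balls is the support construction of [BC26].

Orthogonal range searching was applied to bounded treewidth in [CK09, BHM20]. Discrepancy was applied to coresets in [KL19, HHHW23].

Our hard set for large $t$ is in the spirit of the lower bounds for itemset sketches in [LMTU16]; see also [Dic26] for tensor-product tests of star discrepancy. For small $t$ we use Roth's method [Rot54]. The idea of exploiting distant centers to strengthen lower bounds comes from [HLW24].

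## 2 Preliminaries

Graphs are finite, connected and undirected, with positive edge lengths.

A *tree decomposition* is a tree whose nodes carry vertex sets, called bags. Each edge of the graph lies in some bag, and the nodes containing any given vertex form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one. If $x$ and $y$ lie in the bags of two nodes, then each bag on the tree path between these nodes meets every $x$–$y$ path.

**Pseudo-Dimension.** The pseudo-dimension of a family $F$ of real functions is the largest $n$ for which there are points $x_1,\dots,x_n$ and reals $r_1,\dots,r_n$ such that every subset of $[n]$ equals $\{i:f(x_i)\le r_i\}$ for some $f\in F$. It does not increase if we apply a fixed nondecreasing map to the value at each point. We write $\mathrm{pdim}_k$ for the pseudo-dimension of $\{d(\cdot,C):1\le|C|\le k\}$.

**Fact 2.1 (see [VW96], in particular Theorem 2.6.7).** Let $F\subseteq\mathbb R^M$ be finite, and let $\mathcal N(F,\delta)$ be its Euclidean covering number at radius $\delta$.

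1. Suppose $F$ has pseudo-dimension at most $P$, where $P\ge1$, and $|v_s|\le e_s$ for all $v\in F$ and $s\in[M]$. Then $\log\mathcal N(F,\delta\|e\|_2)=O(P\log(2/\delta))$ for $0<\delta<1$.
2. If all vectors of $F$ have norm at most $\sigma$, and $\chi$ is a vector of independent uniform signs, then
$$\mathbb E\max_{v\in F}|\langle\chi,v\rangle|=O\Big(\int_0^\sigma\sqrt{\log(2\mathcal N(F,\delta))}\,d\delta\Big).$$

**Factorization Norm.** For a matrix $M$, let $\gamma_2(M)$ be the minimum of $\max_i\|a_i\|_2\cdot\max_j\|b_j\|_2$ over all representations $M_{ij}=\langle a_i,b_j\rangle$. This is a norm, and it is submultiplicative under entrywise products. If $M$ has $n$ columns, then $\gamma_2(M)\le\sqrt n\max|M_{ij}|$.

**Fact 2.2 ([Ban98, MNT20]).** For every matrix $M$ with $s\ge2$ rows, some sign vector $\chi$ satisfies $\|M\chi\|_\infty=O(\gamma_2(M)\sqrt{\log s})$.

## 3 Coresets in Graphs with an Excluded Minor

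We prove a version of Theorem 1.1 that also covers graphs close to being minor-free.

**Theorem 3.1.** *Suppose that deleting $f$ vertices from $G$ leaves a $K_h$-minor-free graph. Then every $X\subseteq V$ has an $\epsilon$-coreset $D\subseteq X$ of size $O((kh+f)\mu/\epsilon^2)$. For $z=1$ it can be computed in time $\tilde O(|E|)$ with probability $0.9$.*

**Importance Sampling.** Let $A\subseteq X$ be an $O(1)$-approximate center set, with clusters $X_a$ for $a\in A$. Let $\Delta:=\mathrm{cost}(X,A)$. We may assume $\Delta>0$, since otherwise $|X|\le k$. For $x\in X_a$, define
$$r_a:=\Big(\frac{\mathrm{cost}(X_a,\{a\})+\Delta/k}{|X_a|}\Big)^{1/z},\qquad \rho_x:=d(x,a)+r_a .$$
Put $R_a:=\sum_{x\in X_a}\rho_x^z$ and $R:=\sum_aR_a$. Convexity gives
$$|X_a|r_a^z\le R_a\le2^z|X_a|r_a^z,\qquad R\le2^{z+1}\Delta,\qquad R_a\ge\frac{R}{2^{z+1}k}.\tag{1}$$

Given a parameter $N$, process each cluster as follows.

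1. Draw $N_a:=\lceil NR_a/R\rceil$ independent samples from $X_a$. Each sample picks $x$ with probability $\rho_x^z/R_a$ and gives it weight $R_a/(N_a\rho_x^z)$.
2. Let $W_a$ be the total weight of these samples. If $W_a>|X_a|$, multiply their weights by $|X_a|/W_a$. Otherwise add the point $a$ with weight $|X_a|-W_a$.

The output has at most $N+2k$ points.

**Lemma 3.2 (Sampling Bound).** *In every finite metric with $\mathrm{pdim}_k\le P$, a suitable $N=O((P+k)\mu/\epsilon^2)$ makes the output an $\epsilon$-coreset with probability $0.99$.*

**Lemma 3.3 (Pseudo-Dimension).** *Under the hypothesis of Theorem 3.1, $\mathrm{pdim}_k\le2kh+f$.*

**Putting It Together.**

*Proof of Theorem 3.1.* The two lemmas give the size bound. For $z=1$, Thorup's algorithm [Tho05] finds an $O(1)$-approximate center set in time $\tilde O(|E|)$ with high probability. Moving each center to the nearest point of its cluster at most doubles the cost. One multi-source Dijkstra computation then gives all clusters and all $\rho_x$. If $N\ge|X|$ we output $X$. Otherwise, sampling takes time $\tilde O(|X|)$. ∎

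### 3.1 Bounding the Pseudo-Dimension

We use the theorem of Duchet and Meyniel [DM82]: a $K_h$-minor-free graph on $n$ vertices has an independent set of size at least $n/(2h)$.

*Proof of Lemma 3.3.* Suppose $x_1,\dots,x_n$ and $r_1,\dots,r_n$ witness pseudo-dimension $n$. Put $\psi_i(v):=d(x_i,v)-r_i$. Assign each vertex $v$ to the smallest index $i$ that minimizes $\psi_i(v)$, and let $V_i$ be the set of vertices assigned to $i$.

Each $V_i$ is nonempty. Indeed, a center set realizing the subset $\{i\}$ contains a vertex at which $\psi_i\le0$ and all other $\psi_j$ are positive.

Suppose $v\in V_i$ and $u$ lies on a shortest path from $v$ to $x_i$. Then $\psi_j(u)-\psi_i(u)\ge\psi_j(v)-\psi_i(v)$ for all $j$, so $u\in V_i$. Hence $V_i$ is connected and contains $x_i$.

Contracting the sets $V_i$ gives a graph $H$ on $[n]$. After deleting at most $f$ of its vertices, $H$ has no $K_h$ minor. It therefore has an independent set $S$ of size at least $(n-f)/(2h)$. Let $C$ be a center set that realizes $S$.

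We claim that each $c\in C$ satisfies $\psi_j(c)\le0$ for at most one index $j$. Otherwise, let $c\in V_i$ and choose $j\ne i$ with $\psi_j(c)\le0$. Then $\psi_i(c)\le0$, so $i\in S$. Follow a shortest path from $c$ to $x_j$, and let $u\in V_l$ be its first vertex outside $V_i$. Then $l$ is adjacent to $i$ in $H$, and
$$\psi_l(c)\le\psi_l(u)+d(u,c)\le\psi_j(u)+d(u,c)=\psi_j(c)\le0 .$$
Thus $l\in S$, contradicting independence.

It follows that $k\ge|S|\ge(n-f)/(2h)$. ∎

### 3.2 Proof of the Sampling Bound

We show that the relative error is $O(\epsilon)$. Rescaling $\epsilon$ then gives the lemma.

**Rounding the Center Distances.** For a center set $C$, define
$$j_a:=1+\Big\lfloor\frac{d(a,C)}{r_a}\Big\rfloor,\qquad T(C):=\frac1R\sum_aR_aj_a^z\ \ge1,$$
and let $g_C(x):=d(x,C)^z-(j_ar_a)^z$ for $x\in X_a$. The output gives each cluster total weight exactly $|X_a|$. Its error for $C$ therefore equals its error in estimating $\sum_{x\in X}g_C(x)$.

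The numbers $d(x,C)$ and $j_ar_a$ differ by at most $\rho_x$, and both are at most $j_a\rho_x$. Hence
$$|g_C(x)|\le z\,j_a^{z-1}\rho_x^z.\tag{2}$$
Moreover, $R_aj_a^z\le2^z\sum_{x\in X_a}(d(x,C)+\rho_x)^z$ by (1). Since $R=O(\mathrm{cost}(X,C))$ and $R_a=\Omega(R/k)$, we obtain
$$R\,T(C)=O(\mathrm{cost}(X,C)),\qquad \sum_aj_a^z=O(k\,T(C)).\tag{3}$$
It suffices to bound the error by $O(\epsilon R\,T(C))$.

**Far Clusters.** Call $a$ *far* if $j_a>1/\epsilon$, and *near* otherwise. The weighted sum of $\rho_x^z$ over the output points in $X_a$ is at most $2R_a$. By (2), far clusters contribute error at most
$$\sum_{a\text{ far}}3zj_a^{z-1}R_a\le3z\epsilon R\,T(C).$$

For near clusters, (3) gives $j_a\le\min\{1/\epsilon,\,O(kT(C))^{1/z}\}$. With $\kappa:=\max\{0,1-2/z\}<1$, it follows that
$$\sum_{a\text{ near}}R_aj_a^{2z-2}=O\big(\mu R\,T(C)^{1+\kappa}\big).\tag{4}$$
Let $\bar g_C$ equal $g_C$ on near clusters and $0$ on far clusters.

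**The Weight Correction.** Put $\xi_a:=\big|W_a/|X_a|-1\big|$. We have $\mathbb EW_a=|X_a|$, and each sample has weight at most $2^z|X_a|/N_a$. Thus $\mathbb E\xi_a^2\le4^z/N_a$, and
$$\mathbb E\sum_aR_a\xi_a^2=O(kR/N).$$

Before Step 2, the weighted sum of $\rho_x^z$ over the samples in $X_a$ is exactly $R_a$. By (1) and (2), either case of Step 2 changes the estimate for a near cluster by at most $z\xi_aR_aj_a^{z-1}$. Apply Cauchy–Schwarz and (4). The total change divided by $R\,T(C)$ is, simultaneously for all $C$, at most
$$O\Big(\frac\mu R\sum_aR_a\xi_a^2\Big)^{1/2}.$$
This has expectation $O(\sqrt{\mu k/N})$.

**The Sampling Error.** Let $(x_s,w_s)$ be the samples and weights of Step 1. Their estimate of $\sum_x\bar g_C(x)$ is unbiased. For $i\ge0$, let $\mathcal C_i$ consist of the center sets with $2^i\le T(C)<2^{i+1}$. By symmetrization,
$$\mathbb E\max_{C\in\mathcal C_i}\Big|\sum_sw_s\bar g_C(x_s)-\sum_{x\in X}\bar g_C(x)\Big|\le2\,\mathbb E\max_{C\in\mathcal C_i}\Big|\sum_s\chi_sw_s\bar g_C(x_s)\Big|.\tag{5}$$

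Condition on the samples, and group the sets in $\mathcal C_i$ by their vector $(j_a)$. This vector has at most $k$ positive integer entries, whose sum is $O(k2^i)$ by (3). There are therefore $2^{O(k(i+1))}$ groups.

Within a group, $w_s\bar g_C(x_s)$ is a fixed nondecreasing function of $d(x_s,C)$. So the vectors $(w_s\bar g_C(x_s))_s$ have pseudo-dimension at most $P$. By (2), their entries are bounded by $e_s:=zj_a^{z-1}R_a/N_a$ in near clusters and by $e_s:=0$ in far clusters. By (4),
$$\|e\|_2^2\le z^2\frac RN\sum_{a\text{ near}}R_aj_a^{2z-2}\le\sigma_i^2,\qquad\text{where }\ \sigma_i^2=O\Big(\frac{\mu R^22^{i(1+\kappa)}}N\Big).$$

By Fact 2.1(1), the union of all groups has a cover at radius $\delta\sigma_i$ whose size has logarithm $O(k(i+1)+P\log(2/\delta))$. Fact 2.1(2) then bounds (5) by $O(\sigma_i\sqrt{P+k(i+1)})$. Dividing by $2^iR$ and summing over $i$ gives
$$O\Big(\sqrt{\frac\mu N}\sum_{i\ge0}2^{-i(1-\kappa)/2}\sqrt{P+k(i+1)}\Big)=O\Big(\sqrt{\frac{\mu(P+k)}N}\Big).$$

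For the stated $N$, both random error terms have expectation $O(\epsilon)$. Markov's inequality completes the proof of Lemma 3.2. ∎

## 4 Smaller Coresets for Small Treewidth

This section proves the upper bounds in Theorem 1.4, so $z=1$. For $u\in[-1,1]^m$ and $s\in[0,2]^m$, let
$$\phi(u,s):=\min\Big\{1,\ \min_{b\in[m]}(u_b+s_b)\Big\}.$$
Call a function $\Gamma:[1,\infty)\to[1,\infty)$ *admissible for $m$* if:

- $\Gamma$ is nondecreasing and $\Gamma(n)/\sqrt n$ is nonincreasing;
- every matrix $(\phi(u,s))$ with $n$ columns $u$ and finitely many rows $s$ has $\gamma_2\le\Gamma(n)$.

**Lemma 4.1 (From Factorizations to Coresets).** *There is a quantity $\Pi=(2t\log(kt/\epsilon))^{O(1)}$ with the following property. If $\Gamma$ is admissible for $2t+2$, and $\nu\ge1$ satisfies $\Gamma(\nu)/\nu\le\epsilon/\Pi$, then $Q(k,t,\epsilon)=O(k\nu)$.*

**Lemma 4.2 (Min-Linear Matrices).** *For suitable absolute constants $K,c>0$, the following functions of $n$ are admissible for $m$:*

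- *(a) the constant $(2m)^{Km}$;*
- *(b) $5(2/\theta)^mn^\theta$, for any $0<\theta\le1/2$;*
- *(c) $(Km/r)^rn^{1/4}+6\cdot2^{-cr^2/m}\sqrt n$, for any integer $1\le r\le m$.*

*Proof of the upper bounds in Theorem 1.4.* If $t>L^2$, part 2 follows from Theorem 1.1. So assume $t\le L^2$, which gives $\Pi=\log^{O(1)}(k/\epsilon)$. Put $m:=2t+2$.

For part 1, function (a) permits $\nu=\Pi\,t^{O(t)}/\epsilon$. Function (b) with $\theta=t/(2L)$ permits
$$\nu=\big(5\Pi(2/\theta)^m/\epsilon\big)^{1/(1-\theta)}\le(5\Pi)^2(4L/t)^{2m}\,2^t/\epsilon .$$
Take the smaller of the two.

For part 2, use function (c) with $r=\lfloor c'L/\log(2\tau)\rfloor$, where $c'$ is a small constant. If $r=0$, Theorem 1.1 again suffices. Otherwise, for $c'$ small enough,
$$(Km/r)^r\le\epsilon^{-1/4}\qquad\text{and}\qquad r^2/m=\Omega\big(L/(\tau\log^2(2\tau))\big).$$
We may then take $\nu=O(\Pi^2)\big(\epsilon^{-5/3}+\epsilon^{-2}2^{-2cr^2/m}\big)$. ∎

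### 4.1 A Structural Lemma

We need a hierarchical version of the decomposition in [BBH+20].

**Lemma 4.3.** *Let $G$ have treewidth at most $t$, and let $Y\subseteq V$ have size at most $n$, where $n\ge2$. There is a family of pairs $(Z,B)$, with $Z\subseteq Y$, $B\subseteq V$ and $|B|\le2t+2$, such that:*

1. *each point of $Y$ belongs to $Z$ for $O(\log n)$ pairs;*
2. *for every nonempty $S\subseteq V$, there are $O(|S|\log n)$ pairs whose sets $Z$ partition $Y$, and in each of these pairs $B$ meets every path from $Z$ to $S$.*

*Proof.* By duplicating bags, obtain a tree decomposition of width at most $t$ and maximum degree $3$ in which each $y\in Y$ marks a distinct node containing it. We recursively split the tree into subtrees, called *pieces*, each having at most two edges leaving it.

To split a piece, remove a centroid of its marked nodes. If two edges leave the piece, also remove the node closest to the centroid on the path joining these edges. This leaves $O(1)$ components. Each has at most two leaving edges and at most half of the marks. Recurse on the components that contain marks. The recursion has depth $O(\log n)$.

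For each piece, include the pair consisting of its marking points and the union of its outside neighboring bags. Also include $(\{y\},\{y\})$ for each $y\in Y$. Property 1 follows.

Given $S$, choose a node containing each of its vertices. Call a piece *active* if it contains a chosen node. There are $O(|S|\log n)$ active pieces. Their inactive children, together with the singletons marking their removed nodes, give the required partition. ∎

### 4.2 Proof of Lemma 4.1

It suffices to achieve error $O(\epsilon)$. By Theorem 1.1, we may replace the data by a weighted set $(X,w)$ of size at most $n=O(kt/\epsilon^2)$.

Let $A$ be the best center set contained in $X$. Its cost $\Delta$ is at most twice the optimum. Let $a(v)$ be the point of $A$ nearest to $v\in V$, with ties broken by a fixed order. Then $a(\cdot)$ is constant along every shortest path from $v$ to $a(v)$.

For $x\in X\setminus A$, let $\rho_x$ be the power of two in $[d(x,A),2d(x,A))$, and define
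$$f_C(x):=\frac{d(x,C)-d(a(x),C)}{\rho_x}\in[-1,1].$$
Let $\mathcal F$ consist of all functions $f_C$ and the constant function $1$.

**Claim 4.4.** *There is $\Pi_0=(2t\log n)^{O(1)}$ with the following property. For all $\nu'\ge1$ and $Y\subseteq X\setminus A$ with $|Y|\le k\nu'$, some signs $(\chi_x)_{x\in Y}$ satisfy*
$$\sum_{a\in A}\Big|\sum_{x\in Y:\,a(x)=a}\chi_xf(x)\Big|\le\Pi_0\,k\,\Gamma(\nu')\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Apply Lemma 4.3 to $Y$. For each pair $(Z,B)$ with $B\neq\emptyset$ and each $a\in A$, call $\{x\in Z:a(x)=a\}$ a *block*. Sort each block by $\rho_x$, and call the dyadic intervals of this list *cells*. Every point belongs to $O(\log^2n)$ cells. Within a block, put
$$u_b(x):=\frac{d(x,b)-d(a,b)}{\rho_x}\in[-1,1]\qquad(b\in B).$$
Repeat coordinates if necessary, so that there are $m=2t+2$ of them.

Fix $C$, and take the partition for $S=C\cup A$. In each of its pairs, $B$ meets a shortest path from each $x\in Z$ to $a(x)$. So $a(x)=a(b)$ for some $b\in B$, and $Z$ has at most $m$ nonempty blocks. Since $B$ also meets all paths to $C$, on each block we have
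$$f_C(x)=\min_{b\in B}\Big(u_b(x)+\frac{\lambda_b}{\rho_x}\Big),\qquad\lambda_b:=d(a,b)+d(b,C)-d(a,C)\ge0 .$$

Round $\min\{2,\lambda_b/\rho_x\}$ down to a multiple of $1/n$. As a function of the power of two $\rho_x$, the result is monotone and takes $O(\log n)$ values. Each block therefore splits into $O(m\log n)$ intervals on which all the rounded values are constant.

Consequently, $Y$ is partitioned into $J=O(km^2\log^3n)$ cells, on each of which
$$|f_C(x)-\phi(u(x),s)|\le1/n$$
for a single vector $s\in\{0,\frac1n,\dots,2\}^m$. The same holds for the function $1$, with $s=(2,\dots,2)$.

Form a matrix with columns indexed by $Y$ and one row for each cell $I$ and grid vector $s$. Its entry is $\phi(u(x),s)/\Gamma(|I|)$ for $x\in I$, and $0$ otherwise. The rows of a single cell have $\gamma_2\le1$. Concatenating these factorizations gives $\gamma_2=O(\log n)$ for the whole matrix.

The matrix has $n^{O(m)}$ rows. By Fact 2.2, there are signs for which every signed row sum is $O(\sqrt m\log^{3/2}n)$ in absolute value.

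Finally, admissibility gives $\Gamma(|I|)\le(1+|I|/\nu')\Gamma(\nu')$. Over the cells of a partition, these numbers sum to at most $(J+k)\Gamma(\nu')$. Rounding $s$ contributes at most $1$ in total. The claim follows. ∎

**Rounding the Weights.** We round one bit at a time, as in [LSV86]. Assume $X\ne A$, and put
$$N:=k\nu,\qquad R:=\sum_{x\notin A}w_x\rho_x\le2\Delta,\qquad p_x:=Nw_x\rho_x/R .$$
First round each $p_x$ down to a multiple of $2^{-i_0}$, where $2^{i_0}\ge n$. This changes each sum $\sum_xp_xf(x)$ by at most $1$.

For $i=i_0,\dots,1$, let $Y$ contain the points whose $p_x$ is an odd multiple of $2^{-i}$. Take the signs from Claim 4.4. In each cluster, reverse all signs if necessary so that $\sum\chi_x/\rho_x\le0$. This does not affect the bound in the claim. Then add $2^{-i}\chi_x$ to $p_x$ for all $x\in Y$.

As long as $\sum_xp_x\le2N$, we have $|Y|\le2^{i+1}k\nu$. Step $i$ then changes each sum $\sum_xp_xf(x)$ by at most
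$$2^{-i}\Pi_0k\,\Gamma(2^{i+1}\nu)\le2^{(1-i)/2}\Pi_0k\,\Gamma(\nu).$$
The accumulated change is at most $5\Pi_0k\Gamma(\nu)\le\epsilon N$, provided $\Pi\ge5\Pi_0$. Applying this to $f=1$ shows inductively that $\sum_xp_x\le2N$ holds throughout.

The final $p_x$ are nonnegative integers, so at most $2N$ of them are nonzero. Give $x$ the weight $Rp_x/(N\rho_x)$. By the choice of signs, no cluster has gained weight. Add the weight lost by each cluster to its center.

For every $C$, the change in cost is $R/N$ times the change in $\sum_xp_xf_C(x)$. This is at most $\epsilon R\le4\epsilon\,\mathrm{cost}(X,C)$. The resulting coreset has at most $2N+k$ points. ∎

### 4.3 Factorizing Min-Linear Functions

*Proof of Lemma 4.2.* The monotonicity conditions are clear. The norm bounds start from the identity
$$\phi(u,s)=-1+\int_{-1}^1\prod_{b=1}^m\mathbf 1[u_b>y-s_b]\,dy.\tag{6}$$

**Orthants.** Consider the incidence matrix of upper orthants on at most $2^l$ points of $\mathbb R^m$. We claim that its $\gamma_2$ is at most
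$$M(l,m):=\sum_{i\le m}\binom li .$$
It suffices to find an indexed family of sets such that each point lies in at most $M(l,m)$ of them, and each orthant cuts out a disjoint union of at most $M(l,m)$ of them.

For $l=0$ or $m=0$, one set suffices. Otherwise, split the points into a lower and an upper half by the first coordinate. Use the families for both halves, together with the family for the upper half with the first coordinate ignored. An orthant either misses the lower half, or its first constraint holds throughout the upper half. Both counts are therefore at most $M(l-1,m)+M(l-1,m-1)=M(l,m)$. This proves the claim.

In particular, comparing a function of $u$ that takes at most $2^l$ values with any function of $s$ gives a matrix with $\gamma_2\le l+1$.

**Proof of (b).** With $l=\lceil\log n\rceil$,
$$M(l,m)\le(2/\theta)^m(1+\theta/2)^l\le2(2/\theta)^mn^\theta.\tag{7}$$
Substituting this into (6) gives (b).

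**Proof of (a).** Let $\phi_j$ be $\phi$ evaluated after rounding $u$ and $s$ down to multiples of $2^{-j}$. By (6) and submultiplicativity, $\gamma_2(\phi_0)\le1+2\cdot3^m$.

Pass from $\phi_{j-1}$ to $\phi_j$ in $2m$ steps, each increasing one coordinate $u_b$ or $s_b$ by $0$ or $2^{-j}$. Let $v$ be the sum of the two rounded vectors just before a step. The increment is
$$2^{-j}\,\mathbf 1[v_b<1]\prod_{b'\ne b}\mathbf 1[v_b<v_{b'}],$$
multiplied by a bit that depends only on $u$ or only on $s$. Each of the $m$ indicators compares a function of $u$ taking at most $2^{j+3}$ values with a function of $s$. Hence
$$\gamma_2(\phi)\le1+2\cdot3^m+2m\sum_{j\ge1}2^{-j}(j+4)^m\le(2m)^{Km}.$$

**Proof of (c).** For $0<\delta\le1/3$, the AND of $m$ bits is approximated within $\delta$ by a polynomial of degree $O(\sqrt{m\log(1/\delta)})$ [BCWZ99]. So some polynomial of degree at most $r$ has error at most $\min\{1,3\cdot2^{-cr^2/m}\}$.

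This polynomial is bounded by $2$ on the cube. By Parseval and Cauchy–Schwarz, its Fourier coefficients have absolute sum at most $2(em/r)^{r/2}$. Rewriting it in $0/1$ monomials multiplies this bound by at most $3^r$.

Substitute the indicators of (6) into the polynomial. Each monomial becomes an orthant matrix of dimension at most $r$, which has $\gamma_2\le2\cdot8^rn^{1/4}$ by (7). The error matrix has $\gamma_2\le3\cdot2^{-cr^2/m}\sqrt n$. Integrating over $y$ gives (c). ∎

## 5 Size Lower Bounds

Both lower bounds use the following notion. Inequalities between vectors are coordinatewise. The *oscillation* of a function is its maximum minus its minimum.

**Definition 5.1 (Hard Set).** A nonempty set $U\subseteq\{0,\dots,q\}^m$ is *$(\nu,\eta)$-hard* if, for every $w:U\to\mathbb R$ with fewer than $\nu$ nonzero values, the function
$$E_w(y):=\sum_{u\in U:\,u\le y}(w(u)-1),\qquad y\in\{0,\dots,q\}^m,$$
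has oscillation at least $\eta|U|$.

### 5.1 From Hard Sets to Graphs

Put $c_z:=3^{z+4}$.

**Lemma 5.2.** *Let $U\subseteq\{0,\dots,q\}^m$ be $(\nu,\eta)$-hard. Let $\ell$ and $g$ be positive integers such that*
$$2\ell-1\le k\qquad\text{and}\qquad\eta\ge c_z\,\epsilon\,q\,g\,\ell^{1/z}.$$
*Then some data set in a graph of treewidth at most $m+2$ has no $\epsilon$-coreset of size less than $k\ell g\nu/8$. This holds even with real weights and an additive constant.*

*Proof.* Put $\Lambda:=\ell^{1/z}$, $p':=\lfloor k/(2\ell-1)\rfloor$ and $p:=\ell p'\ge k/4$.

The graph consists of $p$ *districts*. Each district has a *hub* and $2\ell g$ *gadgets*. The hubs are joined in a path by edges of length $\Lambda$. Each gadget contains the following vertices.

- *Portals* $0,1,\dots,m$, each joined to the hub by an edge of length $1$.
- A *data vertex* for each $u\in U$, joined to portal $b$ by an edge of length $2-u_b/q$, where $u_0:=q$.
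- More than $k\ell g\nu$ *query vertices* for each $y\in\{0,\dots,q\}^{m+1}$. Each is joined to portal $b$ by an edge of length $\Lambda+y_b/q$, and to the hub by an edge of length $\Lambda$.

The data set $X$ consists of all data vertices, so $|X|=2p\ell g|U|$.

**Treewidth Analysis.** For each gadget, form a bag containing its portals and its hub, and attach it to a bag containing only that hub. For each data or query vertex, attach to the gadget's bag a copy with that vertex added. Connect the hub bags along the path, through bags of size two. The width is $m+2$.

**Choice of Centers.** Suppose that $D$ is an $\epsilon$-coreset with $|D|<p\ell g\nu/2$. Then more than $p/2$ districts contain fewer than $\ell g\nu$ points of $D$. Select $\lceil p'/2\rceil$ such districts. In each of them, select $\ell$ gadgets that contain fewer than $\nu$ points of $D$. At least $p/2$ gadgets are selected.

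Let $C$ contain the hub of every unselected district and one query vertex outside $D$ from every selected gadget. Then $|C|\le(2\ell-1)p'\le k$. The vector $y$ can be chosen freely and independently in each selected gadget.

In a selected district, the distances to $C$ are as follows.

- The hub is at distance $\Lambda$, and every query vertex outside $C$ is at distance $2\Lambda$.
- Portal $b$ is at distance $\Lambda+y_b/q$ in a selected gadget, and at distance $\Lambda+1$ otherwise.
- A data vertex is reached through its best portal. In a selected gadget, its distance is
$$\Lambda+2+\frac1q\min_{0\le b\le m}(y_b-u_b).\tag{8}$$

Indeed, each listed value is the length of a path to $C$, and the values at the two ends of any edge differ by at most its length.

Data vertices are within distance $3\Lambda$ of $C$ in selected districts, and within distance $2$ elsewhere. At most a $1/\ell$ fraction of the districts is selected. Hence
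$$\mathrm{cost}(X,C)\le2\cdot3^z|X|.\tag{9}$$

**Error Analysis.** By the list above, $\mathrm{cost}(D,C)-\mathrm{cost}(X,C)$ is a constant plus one term for each selected gadget. Such a term is a function $F(y_0,y)$ of that gadget's query vector, where now $y=(y_1,\dots,y_m)$. Let $w$ be the weights that $D$ gives to the gadget's data vertices.

Raising $y_0$ from $q-1$ to $q$ changes (8) exactly for those $u$ with $u\le y$. It changes the cost of portal $0$ by an amount independent of $y$. Therefore
$$F(q,y)-F(q-1,y)=\big((\Lambda+2)^z-(\Lambda+2-1/q)^z\big)E_w(y)+\text{const}.$$
The coefficient of $E_w(y)$ is at least $\Lambda^{z-1}/q$. By hardness, $F$ has oscillation at least $\Lambda^{z-1}\eta|U|/(2q)$.

Since the query vectors are chosen independently, these oscillations add. The total error thus has oscillation at least
$$\frac p2\cdot\frac{\Lambda^{z-1}\eta|U|}{2q}=\frac{\eta|X|}{8qg\Lambda}>4\cdot3^z\epsilon|X|.$$
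By (9), this is impossible for an $\epsilon$-coreset. Hence $|D|\ge p\ell g\nu/2\ge k\ell g\nu/8$. ∎

### 5.2 Lower Bound for Large Treewidth

**Lemma 5.3.** *Let $m\ge1$, $0<\eta\le1/2$ and $\lambda:=\log(1/\eta)$. Some subset of $\{0,1\}^m$ is $(\nu,\eta)$-hard with*
$$\nu=\Omega\big(m\,\eta^{-2}\,2^{-25\lambda/\log(2+m/\lambda)}\big).$$

*Proof.* Take one block of $n_0:=\lceil m/2\rceil$ coordinates and $r$ further blocks of $n_1$ coordinates each, where $r$ and $n_1$ are chosen below. Let $U$ consist of the vectors with exactly one $1$ in each block and zeros elsewhere. Identify $U$ with $[n_0]\times[n_1]^r$.

We claim that $U$ is $\big(|U|/2,\ \frac12(36n_1)^{-r/2}\big)$-hard. Let $w$ have fewer than $|U|/2$ nonzero values, and put $e:=w-1$. For sign vectors $\sigma_0,\dots,\sigma_r$ on the blocks, consider
$$S:=\sum_{i_0,\dots,i_r}e(i_0,\dots,i_r)\,\sigma_0(i_0)\cdots\sigma_r(i_r).$$
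Split each block into its positive and negative coordinates. This expresses $S$ as a signed sum of $2^{r+1}$ values of $E_w$, half with each sign. So $S$ is at most $2^r$ times the oscillation of $E_w$.

Now choose $\sigma_1,\dots,\sigma_r$ at random, and then choose $\sigma_0$ to maximize $S$. Bonami's lemma [O'D14] states that a degree-$r$ polynomial $\pi$ in independent uniform signs satisfies $\mathbb E\pi^4\le9^r(\mathbb E\pi^2)^2$. By Hölder's inequality, $\mathbb E|\pi|\ge3^{-r}(\mathbb E\pi^2)^{1/2}$.

Let $\zeta_i\le n_1^r$ be the number of entries of $e$ equal to $-1$ in the slice $i_0=i$. Then
$$\mathbb ES\ge3^{-r}\sum_i\sqrt{\zeta_i}\ge3^{-r}n_1^{-r/2}\sum_i\zeta_i\ge3^{-r}n_1^{-r/2}\,\frac{|U|}2 .$$
This proves the claim.

It remains to choose the parameters. Put
$$\tau:=m/\lambda,\qquad r:=\Big\lceil\frac{4\lambda}{\log(2+\tau)}\Big\rceil\le5\lambda,\qquad n_1:=\Big\lfloor\frac{(2\eta)^{-2/r}}{36}\Big\rfloor\le\frac{\sqrt{2+\tau}}{36}.$$

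If $n_1\ge1$, then $\tau>1000$ and $rn_1\le m/2$, so the blocks fit into $m$ coordinates. The set is $(\nu,\eta)$-hard with
$$\nu=n_0n_1^r/2\ \ge\ (m/4)\,72^{-r}(2\eta)^{-2}.$$

If $n_1=0$, then $72^{-r}(2\eta)^{-2}\le1$. Using only the first block gives an $(m/4,1/2)$-hard set, so the same bound holds.

Since $4\log72<25$, the lemma follows. ∎

*Proof of Theorem 1.2.* Take $m=t-2\ge t/3$ and $q=g=1$. If $z<2$, let $\ell=1$. Otherwise let
$$\ell:=\min\big\{\lceil k/2\rceil,\ \lfloor(2c_z\epsilon)^{-z}\rfloor\big\}.$$
In both cases $\ell^{1-2/z}=\Theta(\mu)$, and $\eta:=c_z\epsilon\ell^{1/z}$ lies in $[\epsilon,1/2]$. Lemmas 5.2 and 5.3 give the lower bound
$$\Omega\big(kt\mu\,\epsilon^{-2}\,2^{-25\lambda/\log(2+m/\lambda)}\big).$$

We have $\lambda\le L$ and $(2+m/L)^2\ge2+t/L$. So the last factor is at least $\epsilon^{50/\log(2+t/L)}$.

If $z\ge2$ and $k\ge\epsilon^{-z}$, then $\eta=\Omega(1)$, and the last factor is $\Omega(1)$. ∎

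### 5.3 Lower Bound for Small Treewidth

**Lemma 5.4.** *Let $b,m\ge1$ be integers and let $q=2^b$. The grid $U=\{1,\dots,q\}^m$ is $(\nu,\eta)$-hard for some $\nu\le q^m$ and some $\eta$ with*
$$\eta\nu=\frac{(b/16)^{m/2}}{\sqrt{8bm}} .$$

*Proof.* Consider the dyadic boxes $I=I_1\times\dots\times I_m\subseteq U$ whose sides have at least two points. Let $h_I$ be the product over $i$ of the function that equals $-1$ on the first half of $I_i$, $+1$ on the second half, and $0$ elsewhere. These Haar functions are orthogonal, and $\|h_I\|_2^2=|I|$.

In one dimension, $\sum_{y\ge u}h_I(y)$ vanishes for $u\notin I$, and its sum over $u\in I$ is $|I|^2/4$. Taking products, whenever $w$ vanishes on the box $I$ we get
$$|\langle E_w,h_I\rangle|=|I|^2/4^m .$$

There are $b^m$ box shapes and at most $bm$ possible volumes. So some volume is shared by at least $b^m/(bm)$ shapes. Define $\nu$ by writing this volume as $|U|/(2\nu)$.

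Each of these shapes tiles $U$ with $2\nu$ boxes. If $w$ has fewer than $\nu$ nonzero values, then it vanishes on at least $\nu$ boxes of each shape. Bessel's inequality gives
$$\max_yE_w(y)^2\ \ge\ \frac1{|U|}\cdot\frac{b^m}{bm}\cdot\nu\cdot\frac1{16^m}\Big(\frac{|U|}{2\nu}\Big)^3=\eta^2|U|^2 .$$
Since $E_w(0)=0$, the oscillation is at least $\eta|U|$. ∎

*Proof of the lower bound in Theorem 1.4(1).* We apply Lemma 5.2 with $z=\ell=1$. Let $b_0$ be a large absolute integer constant, and put $m:=\min\{t-2,\lfloor L/b_0\rfloor\}$.

If $m<b_0$, then $t=O(1)$, because $t\le L$. The set $\{1\}\subseteq\{0,1\}$ is $(1,1)$-hard. Taking $g=\lfloor1/(c_1\epsilon)\rfloor$ gives the bound $\Omega(k/\epsilon)$, which suffices.

Otherwise, let $b:=\min\{m,\lfloor L/m\rfloor\}\ge b_0$, and use the set of Lemma 5.4. Since $b\le m$ and $b_0$ is large,
$$\frac{\eta\nu}q\ge\frac{(b/64)^{m/2}}{3m}\ge c_1b^{m/4}.$$
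Also $\nu\le2^{bm}\le1/\epsilon$. Hence $g:=\lfloor\eta/(c_1\epsilon q)\rfloor$ is at least $1$, and Lemma 5.2 yields
$$Q(k,t,\epsilon)\ge\frac{kg\nu}8\ge\frac{k\,b^{m/4}}{16\,\epsilon}.$$
Finally, $m=\Omega(t)$ and $b\ge\max\{2,\Omega(\beta)\}$, so $b^{m/4}=\beta^{\Omega(t)}$. ∎

## References

- [Ban98] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 1998.
- [BBH+20] D. Baker, V. Braverman, L. Huang, S. H.-C. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering in graphs of bounded treewidth. *ICML*, 2020.
- [BC26] R. Browne, H.-C. Chang. Single-criteria metric $r$-dominating set problem via minor-preserving support. arXiv:2604.00219.
- [BCJ+22] V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup, X. Wu. The power of uniform sampling for coresets. *FOCS*, 2022.
- [BCPS24] N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic, C. Schwiegelshohn. Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. *FOCS*, 2024.
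- [BCWZ99] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- [BHM20] K. Bringmann, T. Husfeldt, M. Magnusson. Multivariate analysis of orthogonal range searching and graph distances. *Algorithmica*, 2020.
- [BJKW21] V. Braverman, S. H.-C. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering in excluded-minor graphs and beyond. *SODA*, 2021.
- [BT15] N. Bousquet, S. Thomassé. VC-dimension and Erdős–Pósa property. *Discrete Mathematics*, 2015.
- [CDR+25] V. Cohen-Addad, A. Draganov, M. Russo, D. Saulpic, C. Schwiegelshohn. A tight VC-dimension analysis of clustering coresets with applications. *SODA*, 2025.
- [CEV07] V. Chepoi, B. Estellon, Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete & Computational Geometry*, 2007.
- [CK09] S. Cabello, C. Knauer. Algorithms for graphs of bounded treewidth via orthogonal range searching. *Computational Geometry*, 2009.
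- [CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. *STOC*, 2022.
- [CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.
- [Dic26] J. Dick. Optimal polynomial tractability exponents for the inverse star discrepancy. arXiv:2607.23571.
- [DM82] P. Duchet, H. Meyniel. On Hadwiger's number and the stability number. *Annals of Discrete Mathematics*, 1982.
- [EA07] D. Eisenstat, D. Angluin. The VC dimension of $k$-fold union. *Information Processing Letters*, 2007.
- [FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- [HHHW23] L. Huang, R. Huang, Z. Huang, X. Wu. On coresets for clustering in small dimensional Euclidean spaces. *ICML*, 2023.
- [HHLX26] J. Hu, L. Huang, J. Li, B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373.
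- [HLW24] L. Huang, J. Li, X. Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. *STOC*, 2024.
- [KL19] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- [KZ25] A. Karczmarz, D. W. Zheng. Subquadratic algorithms in minor-free digraphs: (weighted) distance oracles, decremental reachability, and more. *SODA*, 2025.
- [LMTU16] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016.
- [LS10] M. Langberg, L. J. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.
- [LSV86] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.
- [MNT20] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
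- [PSSW26] M. Prabhu, C. Schwiegelshohn, S. Shyam, E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600.
- [Rot54] K. F. Roth. On irregularities of distribution. *Mathematika*, 1954.
- [Tho05] M. Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. *SIAM Journal on Computing*, 2005.
- [VW96] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
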